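\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{Online Speculation Control for Edge-Cloud LLM Inference on Arbitrary Text and Bounded Delay Traces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In edge-cloud speculative decoding, acceptance varies along the text while delay varies along the wall clock. Each draft-length decision therefore changes which part of the text meets which network conditions, an effect that round-indexed regret bounds leave out. We determine what an online controller can guarantee with no statistical model of either process. The setting is stop-and-wait decoding with one draft chain, token-wise verification, and a bounded delay trace that does not react to the controller. Controller computation is not charged.

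Suppose a monitor reports past delays, and take any $N$ policies that do not inspect unverified draft tokens. With probability $1-\delta$, our controller commits $n$ tokens no later than each of these policies does under its worst placement of $O(\sqrt{n\log(N/\delta)})$ pauses, each two worst-case rounds long. This handicap is necessary. For some classes, if only a small constant times $\sqrt{n\log N}$ pauses are imposed, every controller is late by $\Omega(n)$ with constant probability on some instance.

On every first-in-first-out (FIFO) trace, the same algorithm has expected completion-time regret $O(\sqrt n)$ against the best fixed draft length, with no handicap, and this order is optimal. A second algorithm needs no monitor and attains $O(n^{3/4}\log^{1/4}n)$ against fixed lengths on FIFO traces.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Speculative decoding~\cite{leviathan,chen} lets a small model draft tokens that a large language model (LLM) then checks in one pass. When the drafter runs on a device and the verifier in the cloud, every check costs a network round trip. Sun et al.~\cite{sun} analyzed the resulting choice of draft length. They showed that the best length increases with delay, and gave a bandit algorithm, UCB-SpecStop, that learns it when rounds are independent and identically distributed (i.i.d.) given the action. They list content-dependent, non-stationary acceptance as future work.

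Drift is the main reason to adapt at runtime, so one wants a guarantee that survives it. Replacing a stochastic bandit by an adversarial one does not provide this, because the system has \emph{two clocks}. A hard passage sits at a position in the text. A burst of congestion sits at a point in time. A controller that falls slightly behind meets all later text under different network conditions, and its lag can grow. Regret measured along the controller's own trajectory does not record this effect. A user cares about when the answer is complete, compared with when it would have been complete under another policy.

We study that comparison and ask three questions.
\begin{itemize}
\item \textit{Q1: Can a controller keep up with the best delay-adaptive policy on every text and every delay trace?}
\item \textit{Q2: If not, how much must the policy be handicapped?}
\item \textit{Q3: When is ordinary no-regret control possible, and does it require monitoring the network?}
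\end{itemize}

Our handicap is a budget of short pauses that an adversary inserts into the policy's execution. The model (\S\ref{sec:model}) has stop-and-wait rounds, bounded exogenous delays, and decisions that do not inspect unverified drafts. Within it, we prove the following for an output of $n$ tokens.

\begin{itemize}
\item \textit{A guarantee on every instance.} With a delay monitor, the Convoy algorithm is, with high probability, at least as fast as each of $N$ given policies subjected to $O(\sqrt{n\log N})$ worst-case pauses (Theorem~\ref{thm:convoy}). The policies may adapt to the committed text and to the network. No stationarity, mixing or FIFO condition is needed.

\item \textit{A matching phase transition.} With a small enough constant in the pause budget, every controller can be forced to finish $\Omega(n)$ later (Theorem~\ref{thm:lower}). This happens already for two delay-monotone threshold policies, so the answer to Q1 is no.

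\item \textit{Ordinary regret bounds.} With the monitor, regret against the best fixed length is $O(\sqrt n)$ on every text and FIFO trace, which is optimal (Corollary~\ref{cor:fixed}). On an unknown Markov channel with positive transition probabilities, and a text with boundedly spaced rejections, it is sublinear against all state-dependent stopping rules (Corollary~\ref{cor:markov}).

\item \textit{No-regret control without a monitor.} A controller that sees only its own rounds has regret $O(n^{3/4}\log^{1/4}n)$ against the best fixed length on every text and FIFO trace (Theorem~\ref{thm:bandit}).
\end{itemize}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} sets up the model. Section~\ref{sec:theory} bounds the cost of pauses and proves the lower bound. Section~\ref{sec:online} gives the two algorithms, and Section~\ref{sec:conclusion} concludes. The paper is theoretical and reports no experiments.

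\section{Related Work}
\label{sec:related}

Three lines of work bear on our problem.

\subsection{Communication-Aware Speculation}

We take the round-time model from Sun et al.~\cite{sun}. Their regret bounds, including the contextual one, require a fixed outcome distribution for each action and state. ELIAS~\cite{elias} adapts draft lengths across devices, with a guarantee on the time average of per-slot throughput. SpecRelay~\cite{specrelay} keeps several drafts in flight, which lies outside our protocol.

Our guarantees concern completion time on an individual trace, the quantity measured by trace-driven emulation~\cite{mahimahi}. They do not imply the gap-dependent logarithmic bound that~\cite{sun} proves for i.i.d.\ rounds.

\subsection{Online Learning for Speculative Decoding}

BanditSpec~\cite{banditspec} bounds regret in the number of rounds. Its adversarial model fixes the accepted length for each arm and round index. HedgeSpec~\cite{hedgespec} observes that one verified trajectory can be replayed to evaluate every drafter, and bounds regret in acceptance probability or accepted length. We use this replay idea. AMTP~\cite{amtp} bounds throughput regret against the best length at the histories that the learner itself visits.

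None of these analyses compares against a policy that would have reached the same text at a different time and met different delays there.

\subsection{Learning with Durations and State}

Mannor and Shimkin~\cite{mannor} proved that no-regret strategies need not exist for reward per unit time when the opponent affects reward and duration at each stage. In our problem the two are attached to different clocks, and no regret against fixed actions turns out to be possible on FIFO traces.

Policy regret~\cite{arora} accounts for the lasting effects of actions. Standard positive results assume bounded memory~\cite{arora}, uniform mixing~\cite{abbasi}, or contracting perturbations~\cite{lin}. A lag in our model can persist or grow geometrically. Feige et al.~\cite{feige} compete with policies that have hidden internal state, but their rewards are fixed for each round.

Several of our ingredients are standard. Handicapping the comparator is a form of resource augmentation~\cite{sleator}. Changing experts only as often as a target distribution requires is the lazy technique of~\cite{kalai,geulen}. Our target distribution is a greedy vector of a submodular function~\cite{edmonds}, and our second algorithm uses exponential weights with importance-weighted estimates~\cite{auer}. What we add is control over the distribution of the learner's own position in text and time.

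\section{System Model and Problem Formulation}
\label{sec:model}

This section describes an instance as two fixed objects, a delay trace and an acceptance tape, and then defines the benchmark.

\subsection{Distributed Inference Architecture}

In each round the edge drafts $k\in\{0,\ldots,K\}$ tokens, at time $c_d>0$ each. It then sends a request and waits for the reply. A request sent at time $u$ is answered at time
\begin{equation}
u+2D(u)+(k+1)c_v ,
\end{equation}
where $c_v\ge0$. Unlike~\cite{sun}, we allow $k=0$, which requests one target token.

\begin{assumption}[Bounded Exogenous Delay]
\label{asm:delay}
The trace $D:[0,\infty)\to[D_{\min},D_{\max}]$ is fixed in advance, and $\tau\triangleq2D_{\min}+c_v>0$.
\end{assumption}

This assumption holds throughout. An uninterrupted round lasts between $\tau$ and
\begin{equation}
\Delta\triangleq Kc_d+2D_{\max}+(K+1)c_v .
\end{equation}
The trace is \emph{FIFO} if $u+2D(u)$ is nondecreasing in $u$.

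A \emph{monitor} reports $D(u)$ at time $u+2D(u)$, for every $u$. It idealizes a stream of pings and gives no forecast. It may also report the current value of a network-state signal $s(t)$, which is an arbitrary part of the trace. A monitor is available everywhere except in \S\ref{subsec:bandit}.

\subsection{Token Acceptance Model}

A \emph{tape} is a sequence $(Y_x,Z_x)_{x\ge1}$ of output tokens $Y_x$ and flags $Z_x\in\{0,1\}$. A draft that reaches position $x$ is accepted there if $Z_x=1$. A round of length $k$ that starts with $x$ tokens committed ends with
\begin{equation}
F_k(x)=\min\bigl(\{x+k+1\}\cup\{y>x:Z_y=0\}\bigr)
\end{equation}
tokens committed. Each map $F_k$ is nondecreasing. The edge sees a tape entry when it is committed.

This describes standard token-wise verification~\cite{leviathan,chen} for any pair of models. Let $p$ and $q$ be the target and draft distributions after $Y_1,\ldots,Y_{x-1}$. At a verified position,
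\begin{equation}
\label{eq:tape}
\begin{aligned}
\Prob(Y_x=y,Z_x=1\mid\text{past})&=\min\{p(y),q(y)\},\\
\Prob(Y_x=y,Z_x=0\mid\text{past})&=(p(y)-q(y))^+ .
\end{aligned}
\end{equation}
At a bonus position $Y_x\sim p$, and we let the edge set $Z_x=1$ with probability $\min\{1,q(Y_x)/p(Y_x)\}$. This again gives~\eqref{eq:tape}. Provided decisions do not inspect unverified drafts, the law of the tape is thus the same under every controller, and the tape may be drawn in advance.

Flagging a bonus token needs one returned probability and one drafter evaluation, which can overlap the round trip. We charge no time for this or for the controller's other computation.

\subsection{Policies and the Pause Benchmark}

An \emph{epoch} is the start of a round or the completion of a draft token. A \emph{policy} is a deterministic rule that decides at each epoch whether to draft or send; it must send at length $K$. It may use the committed tape, its own history, the clock and the monitor. Rules that read unverified drafts, such as SpecDec++~\cite{specdecpp}, are not covered.

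A \emph{controller} has the same information and may also randomize and idle. It knows $n$ and the constants above. Write $T(x)$ for the time at which it commits token $x$.

\begin{definition}[Pause Benchmark]
A \emph{pause} freezes the edge for time $2\Delta$ at an epoch, just before the decision. Several pauses may share an epoch. Let $T_\pi^H(x)$ be the latest time at which policy $\pi$ commits token $x$, over all placements of at most $H$ pauses. Write $T_\pi=T_\pi^0$, and $T_k$ for the policy with fixed length $k$.
\end{definition}

The ordinary \emph{regret} against a class $\Pi$ is $T(n)-\min_{\pi\in\Pi}T_\pi(n)$. Every policy runs on its own schedule, on the same tape and trace as the controller.

\section{Theoretical Results}
\label{sec:theory}

We first show that pauses are cheap in two important settings (\S\ref{subsec:fifo}, \S\ref{subsec:markov}). We then show that a general guarantee cannot do without them (\S\ref{subsec:lower}).

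\subsection{Fixed Lengths on FIFO Traces}
\label{subsec:fifo}

\begin{proposition}[Linear Cost of Pauses]
\label{prop:fifo}
Let $\kappa=\lceil2\Delta/\tau\rceil$. On every tape and FIFO trace, $T_k^H(n)\le T_k(n)+\kappa\Delta H$.
\end{proposition}

\begin{proof}
Let $G(t)$ be the end time of a length-$k$ round started at $t$. It is nondecreasing by the FIFO condition. Put $t_0=0$ and $t_{i+1}=G(t_i)$, so that $t_i+2\Delta\le t_{i+\kappa}$.

A round that starts at $t$ and contains $j$ pauses ends at $G(t+2\Delta j)$. By induction, $i$ rounds containing $h$ pauses in total end by $t_{i+\kappa h}\le t_i+\kappa\Delta h$. Pauses do not change the number of rounds needed.
\end{proof}

\subsection{Markov-Modulated Channels}
\label{subsec:markov}

\begin{assumption}[Markov Setting]
\label{asm:markov}
The quantities $c_d$, $c_v$, $2D(u)$ and $2D_{\max}$ are integers, and $2D(u)\ge1$ is a function of $s(u)$. The state is a finite Markov chain on integer times, with all transition probabilities at least $\varepsilon>0$. The tape is fixed and has a zero flag in every $L$ consecutive positions. Policies depend only on the committed tape, the current draft length and the current state.
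\end{assumption}

\begin{proposition}[Sublinear Cost of Pauses]
\label{prop:markov}
Under Assumption~\ref{asm:markov}, fix $\pi$, $n\ge2$ and $1\le H\le2n$. With probability at least $1-1/n$,
\begin{equation}
T_\pi^H(n)\le\E T_\pi(n)+O\bigl(L\sqrt{nH\log n}\bigr).
\end{equation}
The constant depends only on $K$, $\Delta$ and $\varepsilon$.
\end{proposition}

\begin{proof}
Cut the first $n$ positions after each zero flag, obtaining at most $n$ runs. Every execution ends a round at each cut. Let $S_i$ be the state when run $i$ is completed. Let $\theta_i\le L\Delta$ be the duration of that run, excluding pauses.

Without pauses, the law of $(\theta_i,S_i)$ given the past depends only on $i$ and $S_{i-1}$. A reply time is fixed at sending, at least one step ahead, so $S_i$ takes each value with conditional probability at least $\varepsilon$. Let $V_i(s)$ be the expected remaining time without pauses, given $S_i=s$. Its oscillation satisfies
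\[
\operatorname{osc}V_{i-1}\le L\Delta+(1-\varepsilon)\operatorname{osc}V_i ,
\]
and hence is at most $L\Delta/\varepsilon$. In particular, $V_0(S_0)\le\E T_\pi(n)+L\Delta/\varepsilon$.

Specify a placement by the committed length and draft length at each pause. There are at most $(n(K+1)+1)^H$ placements. For a fixed one,
\[
\sum_i\theta_i-V_0(S_0)=\sum_i\bigl[\theta_i+V_i(S_i)-V_{i-1}(S_{i-1})\bigr].
\]
Each term on the right has absolute value at most $2L\Delta/\varepsilon$. It has conditional mean zero unless the placement assigns a pause to run $i$, which happens for at most $H$ runs. Apply Azuma's inequality to the other terms and take a union bound over placements. The exceptional terms and the pauses themselves add $O(LH)=O(L\sqrt{nH})$.
\end{proof}

\subsection{Phase Transition in the Number of Pauses}
\label{subsec:lower}

On a general trace, a small lag can be amplified. The next theorem combines this with the lag that every learner incurs, and answers \textbf{Q1}.

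\begin{theorem}[Too Few Pauses Force a Linear Gap]
\label{thm:lower}
Let $K=1$, $c_d=1$, $c_v=0$ and $2D\in[1,3]$. There is an absolute constant $c>0$ with the following property. For all large $n$ and all integers $1\le S\le n/8$, there is a class $\Pi$ of $2^S$ policies such that every controller, on some tape and FIFO trace, satisfies
\begin{equation}
\Prob\Bigl(T(n)\ge\min_{\pi\in\Pi}T_\pi^H(n)+cn\Bigr)\ge c
\end{equation}
for $H=\lfloor c\sqrt{nS}\rfloor$. For $S=1$, both policies choose the length as a nondecreasing function of the network state.
\end{theorem}

\begin{proof}
Here $\Delta=4$, so a pause lasts $8$. The state $s\in\{1,2,3\}$ is the nominal round-trip time. We take $Y_x=Z_x$. A \emph{run} consists of the positions after one zero flag (or the start), up to and including the next zero flag.

Put $a=\lfloor n/(8S)\rfloor$ and $m=aS\in[n/16,n/8]$. Divide the first $m$ runs into $S$ groups of $a$ runs. Policy $\pi\in\{0,1\}^S$ uses length $0$ in state $1$ and length $1$ in state $3$. In state $2$ it uses length $\pi_i$ during group $i$, and $\pi_S$ after the last group.

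\emph{Step 1: an unavoidable lag.}
Let $s\equiv2D\equiv2$, and let the flags be independent fair bits. A run of $\ell$ tokens costs $2\ell$ under length $0$ and $3\lceil\ell/2\rceil$ under length $1$. Both costs have mean $4$. Their difference is nondegenerate and has a finite fourth moment. Comparing second and fourth moments shows that its sum over a group has expected absolute value $\Theta(\sqrt a)$.

The best policy takes the cheaper length in each group. Its time $t^*$ for $m$ runs therefore has mean $4m-\Theta(\sqrt{nS})$ and variance $O(n)$.

Now consider any controller. Excluding idle time, a round lasts $2$ or $3$, and it ends the current run with probability $1/2$ or $3/4$, respectively. So busy time minus four times the number of completed runs is a martingale with bounded increments. The expected number of rounds in $m$ runs is at most $2m$. Hence the busy time $B$ for $m$ runs has mean $4m$ and variance $O(n)$.

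It follows that $\E(B-t^*)=\Omega(\sqrt{nS})$ and $\E(B-t^*)^2=O(nS)$. The total length $x_0$ of the $m$ runs is at most $n/2$ with probability $1-o(1)$. By the Paley--Zygmund inequality, for an absolute $c_1\in(0,1]$, the event
\begin{equation}
\label{eq:good}
B-t^*\ge4\lambda\triangleq c_1\sqrt{nS},\qquad x_0\le n/2
\end{equation}
has probability at least $c_1$. Put $b=8H+8$, and choose $c$ so small that $b+9\le\lambda/10$ for large $n$.

\emph{Step 2: the rest of the instance.}
Suppose $x_0\le n/2$; otherwise complete the instance arbitrarily. Keep the tape through position $x_0$ and the trace before time $t_0=t^*+8H$. Define
\begin{gather*}
\lambda_{2i}=(6/5)^i\lambda,\qquad\lambda_{2i+1}=\tfrac52\lambda_{2i},\qquad\ell_j=\lceil\lambda_j\rceil,\\
x_{j+1}=x_j+\ell_j,\qquad t_{j+1}=t_j+\alpha_j\ell_j+b .
\end{gather*}
Segment $j$ is the set of positions $(x_j,x_{j+1}]$, and period $j$ is the time interval $[t_j,t_{j+1})$. Their contents, and the constants $\alpha_j,\alpha'_j$, are as follows.
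\begin{center}
\begin{tabular}{c|cccc}
$j$ & flags & state & $\alpha_j$ & $\alpha'_j$\\ \hline
even & all $0$ & $1$ & $1$ & $3$\\
odd & all $1$ & $3$ & $2$ & $1$
\end{tabular}
\end{center}
Set $u+2D(u)=\sup_{v\le u}(v+s(v))$. This trace is FIFO and has $s\le2D\le3$. Moreover, $2D=s$ except in the first two time units of an even period.

A round within period $j$ needs time at least $\alpha_j$ per token of segment $j$ that it commits. A round within period $j+1$ needs at least $\alpha'_j$ per such token. Our choices give
\begin{equation}
\label{eq:amp}
\lambda_{j+1}/\alpha'_j\le(\lambda_j-b-9)/\alpha_j .
\end{equation}

Let $J\ge0$ be the last index with $x_{J+1}\le n$. Since $n-x_0\ge n/2$ and the $\lambda_j$ grow geometrically, $\lambda_J=\Omega(n)$. Enlarge $\ell_J$ so that segment $J$ ends at $n$, and let period $J$ last forever. The instance depends only on the first $m$ runs.

\emph{Step 3: the paused policy stays on schedule.}
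With at most $H$ pauses, the best policy of Step~1 commits $x_0$ by $t_0$. Suppose it commits $x_j$ by $t_j$. Excluding pauses, the round in progress at $t_j+2$ needs at most $4$ more time units. The rest of segment $j$ then needs at most $\alpha_j\ell_j+2$. Pauses add at most $8H$, so $x_{j+1}$ is committed by $t_j+\alpha_j\ell_j+b$. Thus
\[
\min_\pi T_\pi^H(n)\le t_J+\alpha_J\ell_J+b .
\]

\emph{Step 4: the controller's lag grows.}
On the event~\eqref{eq:good}, the controller behaves as in Step~1 until time $t_0$. At that time it lacks at least $(4\lambda-8H)/3$ of the first $x_0$ tokens. The round in progress commits at most two, and later rounds commit at most one per time unit. Hence $T(x_0)\ge t_0+\lambda_0$.

Suppose $T(x_j)\ge t_j+\lambda_j$ with $j<J$. Note that $t_j+\lambda_j$ lies in period $j$ and $t_{j+1}+\lambda_{j+1}$ in period $j+1$. At most two rounds straddle $t_j+\lambda_j$ or $t_{j+1}$. By time $t_{j+1}+\lambda_{j+1}$, the number of committed tokens of segment $j$ is therefore at most
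\[
\frac{\alpha_j\ell_j+b-\lambda_j}{\alpha_j}+\frac{\lambda_{j+1}}{\alpha'_j}+4
\le\ell_j-\frac9{\alpha_j}+4<\ell_j ,
\]
by~\eqref{eq:amp}. So $T(x_{j+1})\ge t_{j+1}+\lambda_{j+1}$.

Finally, $T(n)\ge t_J+\lambda_J+\alpha_J(\ell_J-2)$. This exceeds the bound of Step~3 by at least $\lambda_J-b-4=\Omega(n)$. Averaging over the first $m$ runs gives one fixed instance on which this happens with probability at least $c_1$. Decrease $c$ if necessary.
\end{proof}

\begin{remark}[Fixed Lengths]
\label{rem:sqrt}
The instance of Step~1 also forces regret $\Omega(\sqrt n)$ against fixed lengths. Each round takes busy time equal to twice its expected yield, so $\E T(n)\ge2n$. Meanwhile $T_0(n)=2n$, and $(T_1(n)-2n)/\sqrt n$ has a nondegenerate centered normal limit by the renewal central limit theorem. Hence $\E\min\{T_0(n),T_1(n)\}\le2n-\Omega(\sqrt n)$.
\end{remark}

\section{Online Learning Algorithms}
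\label{sec:online}

This section answers \textbf{Q2} and \textbf{Q3}. The main result, Theorem~\ref{thm:convoy}, matches the pause budget in Theorem~\ref{thm:lower}.

For each policy we simulate a convoy of increasingly paused copies, called \emph{vehicles}. The controller imitates a virtual passenger who travels on them. A passenger cannot catch a vehicle that has already left, so we prescribe the passenger's exact distribution at every token. We let that distribution drift slowly toward later vehicles, and show that the drift makes all required transfers possible.

\subsection{The Convoy}

Fix a class $\Pi$ of $N\ge2$ policies. In any execution, exactly one round commits token $x$. The \emph{$x$-epoch} is the epoch of that round at which the committed text and the draft together have length $x-1$. If no further pause occurs, the round ends within $\Delta$ of the decision at this epoch.

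A vehicle is a pair $g=(\pi,h)$ with $\pi\in\Pi$ and integer $h\ge0$. At stage $x$ it holds a paused execution $E_g(x)$ of $\pi$, stopped just before the decision at its $x$-epoch. The time $r_g(x)$ of that decision is its \emph{departure time}.

The execution $E_{\pi,h}(1)$ consists of $h$ initial pauses. To obtain stage $x+1$, continue $E_{\pi,h}(x)$ without pauses to its $(x+1)$-epoch, reached at some time $\tilde r$. Keep this execution if $h=0$ or
\[
\tilde r\ge r_{\pi,h-1}(x+1)+\Delta .
\]
Otherwise \emph{replace} it by $E_{\pi,h-1}(x+1)$ followed by one pause.

Call $g$ a \emph{through} vehicle at stage $x$ if $r_g(x+1)<r_g(x)+\Delta$.

\begin{lemma}[Timetable]
\label{lem:time}
\begin{enumerate}
\item[(a)] $E_{\pi,h}(x)$ has at most $h$ pauses, and $r_{\pi,h+1}(x)\ge r_{\pi,h}(x)+\Delta$.
\item[(b)] $r_g(x+1)\ge r_g(x)$, and a through vehicle is not replaced.
\item[(c)] The first $x-1$ tape entries and the monitor output up to time $t$ determine all departures up to time $t$ at stages $1,\ldots,x$, together with their executions.
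\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from the construction. A kept vehicle departs at $\tilde r\ge r_g(x)$. A replaced one departs at $r_{\pi,h-1}(x+1)+2\Delta>\tilde r+\Delta$. This proves (b).

For (c), simulating an execution up to its $x$-epoch uses only the first $x-1$ tape entries. The monitor reveals the delay of each simulated request no later than its simulated reply. Also, $r_{\pi,h}(y+1)$ is a function of $\tilde r$ and $r_{\pi,h-1}(y+1)$, and is at least as large as both. Induct on $y$ and $h$.
\end{proof}

\subsection{The Convoy Algorithm}

Fix $0<\eta\le1/20$ and put $\rho=1-16\eta^2$. Define the weights
\begin{equation}
w_x(\pi,h)=\rho^{x-1}\eta(1+\eta)^h/N
\end{equation}
and the concave, continuously differentiable function
\begin{equation}
\varphi(z)=\begin{cases}z/2,&0\le z\le1,\\ 1-1/(2z),&z\ge1.\end{cases}
\end{equation}
Order the vehicles by $r_g(x)$, breaking ties by a fixed order on $\Pi$. By Lemma~\ref{lem:time}(a), each has finitely many predecessors. If the predecessors of $g$ have total weight $z$, set
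\begin{equation}
\mu_x(g)=\varphi(z+w_x(g))-\varphi(z).
\end{equation}
Then $\mu_x$ is a probability distribution, and $\mu_x(A)=\varphi(w_x(A))$ for every initial segment $A$ of the order.

The passenger's vehicle $G_x$ is to have law $\mu_x$. Between stages $x$ and $x+1$, let
\[
\sigma(g)=\min\{\mu_x(g),\mu_{x+1}(g)\}
\]
for a through vehicle, and $\sigma(g)=0$ otherwise. Mass $\sigma(g)$ stays on $g$. The rest arrives at a waiting platform at time $r_g(x)+\Delta$. The mass on the platform after time $t$ should then be
\begin{equation}
\label{eq:Q}
\begin{aligned}
Q(t)={}&\sum_{g:\,r_g(x)+\Delta\le t}\bigl(\mu_x(g)-\sigma(g)\bigr)\\
&-\sum_{g:\,r_g(x+1)\le t}\bigl(\mu_{x+1}(g)-\sigma(g)\bigr).
\end{aligned}
\end{equation}
At equal times, process arrivals first and then departures in order. Let $Q_g$ be the running balance just before $g$ departs, and read $0/0$ as $0$.

\begin{algorithm}[t]
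\caption{Convoy}
\label{alg:convoy}
\begin{algorithmic}[1]
\REQUIRE Policy class $\Pi$, parameter $\eta$
\STATE \textbf{Virtual passenger.} Draw $G_1\sim\mu_1$.
\FOR{$x=1,2,\ldots$}
\STATE With probability $\sigma(G_x)/\mu_x(G_x)$, stay: $G_{x+1}=G_x$.
\STATE Otherwise join the platform at time $r_{G_x}(x)+\Delta$. At each subsequent stage-$(x+1)$ departure $g$, board with probability $(\mu_{x+1}(g)-\sigma(g))/Q_g$. The vehicle boarded is $G_{x+1}$.
\ENDFOR
\STATE \textbf{Edge.} Between rounds, with $x-1$ tokens committed, simulate the passenger and wait until time $r_{G_x}(x)$.
\STATE Copy the decisions of $E_{G_x}(x)$, continued without pauses, until it sends. Send at the same time, omitting tokens already committed.
\end{algorithmic}
\end{algorithm}

The next lemma is the key step. It shows that the boarding probabilities in Algorithm~\ref{alg:convoy} never exceed one.

\begin{lemma}[All Transfers Are Feasible]
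\label{lem:platform}
At every stage, $Q(t)\ge0$ for all $t$. Consequently $G_x$ has law $\mu_x$ for every $x$.
\end{lemma}

\begin{proof}
Fix $t$ and define
\begin{align*}
A&=\{g:r_g(x)\le t-\Delta\},\\
U&=\{g:t-\Delta<r_g(x)\le t\},\\
B&=\{g:r_g(x+1)\le t\},\qquad V=B\cap U .
\end{align*}
Let $z,u,v$ be the $w_x$-weights of $A,U,V$. By Lemma~\ref{lem:time}(b), $B\subseteq A\cup V$. Every through vehicle in $A$ belongs to $B$, so~\eqref{eq:Q} becomes
\[
Q(t)=\mu_x(A)-\mu_{x+1}(B)+\sigma(V).
\]
Here $\mu_x(A)=\varphi(z)$. By concavity,
\[
\mu_{x+1}(B)\le\varphi(\rho z+\rho v)\le\varphi(\rho z)+\rho v\varphi'(\rho z).
\]
Every $g\in V$ is a through vehicle. At both stages it belongs to an initial segment of weight at most $z+u$. Hence $\sigma(g)\ge\rho w_x(g)\varphi'(z+u)$. Since $\rho v\le u$, we obtain
\begin{equation}
\label{eq:key}
Q(t)\ge\varphi(z)-\varphi(\rho z)-u\bigl[\varphi'(\rho z)-\varphi'(z+u)\bigr].
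\end{equation}
If $z+u\le1$, the bracket is zero and $Q(t)\ge0$.

Suppose $z+u>1$. By Lemma~\ref{lem:time}(a), $A$ contains an initial part of each convoy, and $U$ contains at most the next vehicle of that convoy. Summing the geometric weights gives $u\le\eta(z+1)$. Thus $z>(1-\eta)/(1+\eta)$ and
\[
\frac uz\le\frac{2\eta}{1-\eta}\le\frac94\eta .
\]
The function $y^2\varphi'(y)$ is nondecreasing, so $\varphi'(y)\ge\varphi'(\rho z)(\rho z/y)^2$ for $y\ge\rho z$. Integrating this bound over $[\rho z,z]$, and evaluating it at $z+u$, gives
\begin{align*}
\varphi(z)-\varphi(\rho z)&\ge\rho(1-\rho)\,z\varphi'(\rho z),\\
\varphi'(\rho z)-\varphi'(z+u)&\le2(1-\rho+u/z)\,\varphi'(\rho z).
\end{align*}
Substituting in~\eqref{eq:key} and using $\eta\le1/20$,
\begin{align*}
\frac{Q(t)}{z\varphi'(\rho z)}
&\ge\rho(1-\rho)-\tfrac92\eta\bigl(1-\rho+\tfrac94\eta\bigr)\\
&=\eta^2\Bigl[16\bigl(1-16\eta^2-\tfrac92\eta\bigr)-\tfrac{81}8\Bigr]>0 .
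\end{align*}

Among simultaneous departures the balance only decreases, so $Q_g\ge\mu_{x+1}(g)-\sigma(g)$ for every $g$. Assume $G_x\sim\mu_x$. By induction over arrivals and departures, the balance equals the probability that the passenger is on the platform. Each $g$ therefore departs with mass exactly $\mu_{x+1}(g)$. These masses sum to one, so $G_{x+1}$ is defined almost surely.
\end{proof}

\begin{lemma}[The Edge Keeps Up]
\label{lem:edge}
Algorithm~\ref{alg:convoy} can be run online, and $T(x)\le r_{G_x}(x)+\Delta$ for every $x$.
\end{lemma}

\begin{proof}
The times $r_{G_x}(x)$ are nondecreasing in $x$. We show by induction over rounds that whenever the edge becomes free with $x-1$ tokens committed, it does so by time $r_{G_x}(x)$. This holds at the start.

Each choice of the passenger depends only on its own coins and on departures that have already occurred. For a through vehicle, the choice to stay is made when that vehicle next departs. By Lemma~\ref{lem:time}(c), the edge can therefore identify $G_x$ and $E_{G_x}(x)$ at time $r_{G_x}(x)$.

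The edge then drafts the same new positions as this execution and sends at the same time. Its request is no longer, so its reply is no later. Any omitted draft positions have flag $1$, so both rounds end with the same number $x'-1\ge x$ of committed tokens. The simulated round ends at a time $t'\le r_{G_x}(x)+\Delta$. This proves the bound for tokens $x,\ldots,x'-1$.

It remains to show $t'\le r_{G_{x'}}(x')$. If the passenger stays at every transition from $x$ to $x'$, its vehicle is never replaced, and $r_{G_{x'}}(x')=t'$. Otherwise it joins a platform no earlier than $r_{G_x}(x)+\Delta\ge t'$ and boards after that.
\end{proof}

\subsection{Regret Guarantees}

\begin{theorem}[Guarantee on Every Tape and Trace]
\label{thm:convoy}
Let $\Pi$ be any class of $N\ge2$ policies, and let a monitor be available. For every tape, every trace satisfying Assumption~\ref{asm:delay}, every $x\le n$ and every integer $H\ge0$, Algorithm~\ref{alg:convoy} satisfies
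\begin{equation}
\label{eq:main}
\Prob\Bigl(T(x)>\min_{\pi\in\Pi}T_\pi^H(x)\Bigr)\le Ne^{17\eta^2n-0.97\eta H}.
\end{equation}
In particular, let $0<\delta<1$, suppose $\Lambda\triangleq\ln(N/\delta)\le n/25$, and take $\eta=\frac14\sqrt{\Lambda/n}$. Then, with probability at least $1-\delta$,
\begin{equation}
T(n)\le\min_{\pi\in\Pi}T_\pi^H(n)\quad\text{for }H=\bigl\lceil9\sqrt{n\Lambda}\bigr\rceil .
\end{equation}
\end{theorem}

\begin{proof}
We bound the probability by $N\rho^{-n}(1+\eta)^{-H}$. This is trivial if $(1+\eta)^H<2$, so assume otherwise. Let $\pi$ attain the minimum. The vehicles $(\pi,0),\ldots,(\pi,H-1)$ have total weight
\[
z=\frac{\rho^{x-1}\bigl((1+\eta)^H-1\bigr)}N\ge\frac{\rho^n(1+\eta)^H}{2N}.
\]
By Lemma~\ref{lem:platform}, the passenger departs after $r_{\pi,H-1}(x)$ with probability at most $1-\varphi(z)\le1/(2z)$. Outside that event, Lemmas~\ref{lem:edge} and~\ref{lem:time}(a) give
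\[
T(x)\le r_{\pi,H-1}(x)+\Delta\le r_{\pi,H}(x)\le T_\pi^H(x).
\]
For $\eta\le1/20$ we have $-\ln\rho\le17\eta^2$ and $\ln(1+\eta)\ge0.97\eta$, which proves~\eqref{eq:main}. The stated parameters make its exponent at most $-\Lambda$.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:convoy} place the critical handicap at $\Theta(\sqrt{n\log N})$ pauses. Across a constant factor in that budget, the worst-case gap falls from linear in $n$ to at most zero.

Replacing $\delta$ by $\delta/n$ gives the guarantee for all $n$ tokens simultaneously, which is the relevant form for streaming. Large classes need few additional pauses. For example, the nondecreasing maps from an ordered state space $\mathcal S$ to draft lengths have $\ln N\le K\ln(|\mathcal S|+1)$. The simulation work, however, grows at least linearly with $N$.

\begin{corollary}[Optimal Regret Against Fixed Lengths]
\label{cor:fixed}
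Let $n\ge25\ln(K+1)$. With a monitor and a suitable $\eta$, Algorithm~\ref{alg:convoy} satisfies, on every tape and FIFO trace,
\begin{equation}
\E T(n)-\min_kT_k(n)=O\bigl(\kappa\Delta\sqrt{n\ln(K+1)}\bigr).
\end{equation}
The order $\sqrt n$ cannot be improved in general.
\end{corollary}

\begin{proof}
Take the $N=K+1$ fixed lengths and $\eta=\frac14\sqrt{\ln N/n}$. By~\eqref{eq:main} and Proposition~\ref{prop:fifo}, regret exceeds $\kappa\Delta H$ with probability at most $\min\{1,N^{2.1}e^{-0.97\eta H}\}$. Sum over $H\ge0$. The lower bound is Remark~\ref{rem:sqrt}.
\end{proof}

\begin{corollary}[Unknown Markov Channel]
\label{cor:markov}
Under Assumption~\ref{asm:markov}, suppose $\ln(nN)\le n/25$. With probability at least $1-2/n$, Algorithm~\ref{alg:convoy} with $\delta=1/n$ satisfies
\begin{equation}
T(n)\le\min_{\pi\in\Pi}\E T_\pi(n)+O\bigl(L\,(n\ln(nN))^{3/4}\bigr).
\end{equation}
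\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:convoy} conditionally on the trace. Then apply Proposition~\ref{prop:markov} to the policy with the least expected time.
\end{proof}

The class of all stopping rules on pairs (draft length, state) has $N=2^{K|\mathcal S|}$. It contains the state-dependent thresholds of~\cite{sun}. Corollary~\ref{cor:markov} competes with this class without knowing the chain and without their monotonicity hypotheses.

\subsection{Extension Without a Monitor}
\label{subsec:bandit}

Now the edge sees only its own reply times and the committed tape, so it cannot simulate a convoy. We replace the prescribed distribution by an approximately invariant measure. In this subsection the trace is FIFO, and constants in $O(\cdot)$ depend only on $K$, $\Delta$ and $\tau$.

Set
\[
\beta=\bigl\lceil(n/\ln n)^{1/4}\bigr\rceil,\qquad\gamma=1/\beta,\qquad\eta=\beta^{-3}.
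\]
Divide time into blocks of duration $\beta\Delta$. To \emph{run $k$} in a block means to start consecutive length-$k$ rounds while at least $\Delta$ of the block remains, and then idle. The resulting number of rounds $m_k$ depends only on the block and the trace, and $\beta\le m_k\le\beta\Delta/\tau$.

Let $X_k$ consist of the positions $0,F_k(0),F_k(F_k(0)),\ldots$ and, for the analysis, all negative integers. Put $R_k(x)=|X_k\cap[0,x)|$ for $x\ge0$, and $R_k(x)=x$ for $x<0$. Fixed length $k$ needs $R_k(n)$ rounds to finish.

The controller keeps a state $(j,x)$ with $x\in X_j$. It also keeps estimates $M_k$ of how many rounds each length could have completed so far. Define
\begin{equation}
\begin{gathered}
z_k=M_k-R_k(x),\qquad W=1+\sum_ke^{\eta z_k},\\
\omega_k=e^{\eta z_k}/W,\qquad f_M(j,x)=\omega_j/W .
\end{gathered}
\end{equation}
Thus $z_k$ estimates the lag behind length $k$, in rounds.

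\begin{algorithm}[t]
\caption{Control Without a Monitor}
\label{alg:bandit}
\begin{algorithmic}[1]
\STATE Start with $(j,x)=(0,0)$ and $M=0$. In each block, choose one of the following independently.
\STATE \textbf{Measure} (probability $\gamma$). Run a uniformly random $k$. Add $(1-\gamma)(K+1)m_k/\gamma$ to $M_k$. Keep the state.
\STATE \textbf{Advance} (probability $(1-\gamma)^2$). Run $j$. Move $x$ forward by $m_j$ points of $X_j$.
\STATE \textbf{Try} (probability $\gamma(1-\gamma)$). Run a uniformly random $k$. Move to $(k,x')$ with probability $2\eta(K+1)\omega_k/\gamma$ for each of the first $m_k$ points $x'>x$ of $X_k$. With the remaining probability, keep the state.
\end{algorithmic}
\end{algorithm}

The move probabilities in Line~4 of Algorithm~\ref{alg:bandit} sum to $O(1/\beta)$, so they are valid for large $n$. Since each $F_k$ is nondecreasing, $x$ never exceeds the number of committed tokens. All quantities that the algorithm uses are therefore observed.

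\begin{lemma}[Approximate Invariance]
\label{lem:inv}
Let $P$ be the transition kernel of the state in a block, given $M$ and given that the block is not a measurement. Let $m=(m_k)_k$. Then, pointwise,
\begin{equation}
f_MP\le e^{O(\beta^{-3})}f_{M+m}.
\end{equation}
\end{lemma}

\begin{proof}
Fix a state $(k,x')$. Let $x''$ be the point of $X_k$ that lies $m_k$ places before $x'$. Put $y_l=|X_l\cap[x'',x')|$, so that $y_k=m_k$ and every $y_l=O(\beta)$. On $[x'',x']$, each of $W$ and $\omega_l$ varies by a factor $1+O(\beta^{-2})$. Below, $\omega_l$ is evaluated at $x''$.

Divide the mass entering $(k,x')$ by $f_M(k,x'')$. There are three contributions.
\begin{itemize}
\item Advancing from $(k,x'')$ contributes $1-\gamma$.
\item Trying and staying at $(k,x')$ contributes $(1+O(\beta^{-2}))(\gamma-2\eta\sum_l\omega_lm_l)$.
\item A try moves to $(k,x')$ exactly from the states $(l,x)$ with $x''\le x<x'$. Each sends mass $2\eta\omega_l\omega_k/W$, evaluated at $x$. Together they contribute $(1+O(\beta^{-2}))\,2\eta\sum_l\omega_ly_l$.
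\end{itemize}
The total is
\[
1+2\eta\sum_l\omega_l(y_l-m_l)+O(\beta^{-3}).
\]
On the other hand, $z_k$ is the same at $(M,x'')$ and at $(M+m,x')$. Hence
\begin{align*}
\frac{f_{M+m}(k,x')}{f_M(k,x'')}
&=\Bigl(1+\sum_l\omega_l\bigl(e^{\eta(m_l-y_l)}-1\bigr)\Bigr)^{-2}\\
&=1+2\eta\sum_l\omega_l(y_l-m_l)+O(\beta^{-4}).
\end{align*}
Comparing the two expressions proves the lemma.
\end{proof}

\begin{theorem}[No Regret Without a Monitor]
\label{thm:bandit}
For all large $n$, on every tape and FIFO trace, Algorithm~\ref{alg:bandit} satisfies
\begin{equation}
\E T(n)-\min_kT_k(n)=O\bigl(n^{3/4}\ln^{1/4}n\bigr).
\end{equation}
\end{theorem}

\begin{proof}
For the analysis, let the algorithm continue past token $n$. Condition on which of the first $b$ blocks were measurements and on the lengths run in them. This determines $M$. Let $\nu$ be the conditional law of the state after $b$ blocks, and define
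\[
\Phi_b=\sum_{(j,x)}\nu(j,x)\ln\frac{\nu(j,x)}{f_M(j,x)} .
\]
Taylor expansion gives, uniformly over states and over $M$,
\begin{equation}
\label{eq:taylor}
\ln\frac{f_{M+v}}{f_M}=\psi(v)+O\bigl(\eta^2\|v\|_\infty^2\bigr),
\end{equation}
where $\psi(v)=\eta(v_j-2\sum_l\omega_lv_l)$.

Suppose the next block is not a measurement. The log-sum inequality and Lemma~\ref{lem:inv} give
\[
\sum\nu P\,\ln\frac{\nu P}{f_{M+m}}\le\Phi_b+O(\beta^{-3}).
\]
In one transition, $j$ changes with probability $O(\beta^{-2})$, and each $\omega_l$ changes by $O(\beta^{-2})$. Thus $\E_{\nu P}\psi(m)=\E_\nu\psi(m)+O(\beta^{-4})$. By~\eqref{eq:taylor},
\[
\Phi_{b+1}\le\Phi_b+\E_\nu\psi(m)+O(\beta^{-3}).
\]

In a measurement, $\nu$ is unchanged and $M$ increases by a vector $v$. This vector has mean $(1-\gamma)m/\gamma$, and $\|v\|_\infty=O(\beta^2)$. By~\eqref{eq:taylor},
\[
\Phi_{b+1}=\Phi_b-\E_\nu\psi(v)+O(\beta^{-2}).
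\]
Average the two cases with weights $1-\gamma$ and $\gamma$. The terms in $\psi$ cancel, leaving $\E\Phi_{b+1}\le\E\Phi_b+O(\beta^{-3})$.

Let $k$ be the best length, and put $B=\lceil T_k(n)/(\beta\Delta)\rceil=O(n/\beta)$. Since $\Phi_0=2\ln(K+2)$, we have $\E\Phi_B=O(\ln n)$. Only $O(n)$ states are reachable in $B$ blocks, so $\nu$ has entropy $O(\ln n)$. Also $1/f_M\ge W\ge e^{\eta z_k^+}$. After block $B$, therefore,
\begin{equation}
\label{eq:z}
\E z_k^+=O(\beta^3\ln n).
\end{equation}

Next we compare $M_k$ with $R_k(n)$. By the FIFO condition, the $i$-th round that fixed length $k$ starts in a block begins no earlier than the $i$-th round of running $k$ there. So it starts at most $m_k$ rounds with at least $\Delta$ of the block remaining, and $O(1)$ others. Summing over the first $B$ blocks gives $R_k(n)\le\sum m_k+O(B)$.

The estimate $M_k$ is a sum of independent terms. It has mean $(1-\gamma)\sum m_k$ and variance $O(B\beta^2/\gamma)=O(n\beta^2)$. Hence
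\begin{equation}
\label{eq:M}
\E\bigl(R_k(n)-M_k\bigr)^+=O\bigl(n/\beta+\beta\sqrt n\bigr).
\end{equation}

Now $R_k(n)-R_k(x)=(R_k(n)-M_k)+z_k$, and consecutive points of $X_k$ are at most $K+1$ apart. So~\eqref{eq:z} and~\eqref{eq:M} give $\E(n-x)^+=O(n^{3/4}\ln^{1/4}n)$. Every later block commits at least $\beta$ tokens, and therefore
\[
T(n)\le T_k(n)+2\beta\Delta+\Delta(n-x)^+ .
\]
Taking expectations completes the proof.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Stop-and-wait speculation admits completion-time guarantees with no statistical model of the text or of a bounded exogenous delay trace. With a monitor, $\Theta(\sqrt{n\log N})$ worst-case pauses are sufficient, and in general necessary, for an online controller to keep up with $N$ policies that do not inspect unverified drafts. Against fixed lengths on FIFO traces, this gives the optimal $\sqrt n$ order of ordinary regret, and regret remains sublinear without a monitor.

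Several questions remain open. Without a monitor, we place the optimal regret against fixed lengths only between $\sqrt n$ and $n^{3/4}\log^{1/4}n$, and we have no guarantee for general policy classes. Our constants are too large for short outputs, and the convoy is costly to simulate for large classes. Stopping rules that read draft confidence, and delays that respond to the controller's own traffic, lie outside the model.

\begin{thebibliography}{99}

\bibitem{leviathan}
Y.~Leviathan, M.~Kalman, and Y.~Matias, ``Fast inference from transformers via speculative decoding,'' in \emph{Proc. ICML}, 2023.

\bibitem{chen}
C.~Chen, S.~Borgeaud, G.~Irving, J.-B. Lespiau, L.~Sifre, and J.~Jumper, ``Accelerating large language model decoding with speculative sampling,'' arXiv:2302.01318, 2023.

\bibitem{sun}
K.~Sun, J.~Li, X.~Chen, J.~He, and M.~Guo, ``Delay-adaptive speculation control for low-latency edge-cloud LLM inference,'' arXiv:2606.20591, 2026.

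\bibitem{elias}
``ELIAS: Efficient LLM inference via adaptive speculative decoding in the collaborative edge-cloud continuum,'' arXiv:2612.13901, 2026.

\bibitem{specrelay}
J.~Jain \emph{et al.}, ``SpecRelay: Amortize or avoid the round trip in edge-cloud speculative decoding,'' arXiv:2611.18963, 2026.

\bibitem{mahimahi}
R.~Netravali \emph{et al.}, ``Mahimahi: Accurate record-and-replay for HTTP,'' in \emph{Proc. USENIX ATC}, 2015.

\bibitem{banditspec}
Y.~Hou \emph{et al.}, ``BanditSpec: Adaptive speculative decoding via bandit algorithms,'' in \emph{Proc. ICML}, 2025.

\bibitem{hedgespec}
H.~Liu, J.~Huang, Z.~Jia, Y.~Park, and Y.-X. Wang, ``Not-a-bandit: Provably no-regret drafter selection in speculative decoding for LLMs,'' in \emph{Proc. ICLR}, 2026.

\bibitem{amtp}
E.~Anand, M.~R. Parwani, and X.~Cao, ``Adaptive multi-token prediction: How far should we go?'' arXiv:2610.28619, 2026.

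\bibitem{mannor}
S.~Mannor and N.~Shimkin, ``Regret minimization in repeated matrix games with variable stage duration,'' \emph{Games and Economic Behavior}, vol.~63, pp. 227--258, 2008.

\bibitem{arora}
R.~Arora, O.~Dekel, and A.~Tewari, ``Online bandit learning against an adaptive adversary: From regret to policy regret,'' in \emph{Proc. ICML}, 2012.

\bibitem{abbasi}
Y.~Abbasi-Yadkori, P.~Bartlett, V.~Kanade, Y.~Seldin, and C.~Szepesv\'ari, ``Online learning in Markov decision processes with adversarially chosen transition probability distributions,'' in \emph{Proc. NeurIPS}, 2013.

\bibitem{lin}
Y.~Lin, J.~Preiss, E.~Anand, Y.~Li, Y.~Yue, and A.~Wierman, ``Online adaptive policy selection in time-varying systems: No-regret via contractive perturbations,'' in \emph{Proc. NeurIPS}, 2023.

\bibitem{feige}
U.~Feige, T.~Koren, and M.~Tennenholtz, ``Chasing ghosts: Competing with stateful policies,'' in \emph{Proc. FOCS}, 2014.

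\bibitem{sleator}
D.~D. Sleator and R.~E. Tarjan, ``Amortized efficiency of list update and paging rules,'' \emph{Commun. ACM}, vol.~28, no.~2, 1985.

\bibitem{kalai}
A.~Kalai and S.~Vempala, ``Efficient algorithms for online decision problems,'' \emph{J. Comput. Syst. Sci.}, vol.~71, no.~3, 2005.

\bibitem{geulen}
S.~Geulen, B.~V\"ocking, and M.~Winkler, ``Regret minimization for online buffering problems using the weighted majority algorithm,'' in \emph{Proc. COLT}, 2010.

\bibitem{edmonds}
J.~Edmonds, ``Submodular functions, matroids, and certain polyhedra,'' in \emph{Combinatorial Structures and Their Applications}, 1970.

\bibitem{auer}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire, ``The nonstochastic multiarmed bandit problem,'' \emph{SIAM J. Comput.}, vol.~32, no.~1, 2002.

\bibitem{specdecpp}
K.~Huang, X.~Guo, and M.~Wang, ``SpecDec++: Boosting speculative decoding via adaptive candidate lengths,'' arXiv:2405.19715, 2024.

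\end{thebibliography}
\end{document}
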